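# Quasiconvexity of the Feasible Set Map and the Complexity of Multistage Nonlinear Programming

Claude

*Autonomous unpublished manuscript*

## Abstract

A point-to-set map is quasiconvex if it pulls convex sets back to convex sets. Such a map passes quasiconvexity from an objective to the optimal value function. We show that the same property governs computational complexity.

Consider an $N$-stage program with states in a $d$-dimensional cube, whose transition maps are quasiconvex and have convex values and compact graphs. Its feasible set need not be convex. We prove a duality theorem and give a deterministic method that either proves infeasibility or finds a trajectory within distance $\varepsilon$ of every constraint. For fixed $d$, given a one-stage feasibility test, the running time is polynomial in $N$ and $\log(1/\varepsilon)$. For arbitrary $d$, the number of one-stage subproblems, which may be nonconvex, is polynomial in $N$, $d$ and $\log(1/\varepsilon)$.

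We prove a converse for maps with $d\ge2$ whose graph is a compact connected set defined by one nondegenerate rational polynomial inequality. For such a map, quasiconvexity is equivalent to a second-order test. Programs built from the map and convex quadratic stages can be solved, in the above sense, in polynomial time if the map is quasiconvex. They are NP-hard if it is not.

## Table of Contents

1. Introduction
2. Basic notions
3. Duality for multistage programs
4. Global solution of multistage programs
5. Second-order characterization of quasiconvex maps
6. Necessity of quasiconvexity
7. Concluding remarks

References

## 1. Introduction

Our subject is the multistage parametric problem

$$\min\ \max_{1\le t\le N} f_t(x_t)\quad\text{s.t.}\quad x_0=e,\quad x_t\in R_t(x_{t-1}),\ t=1,\dots,N, \qquad\qquad P_N(e)$$

where the states $x_t$ lie in $Q=[-1,1]^d\subset E^d$ and the $R_t$ are point-to-set maps. Its optimal value is denoted by $f^*(e)$, with $f^*(e)=+\infty$ if the constraints are inconsistent.

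For $N=1$ this is the problem $P'(e)$ of Fiacco and Kyparisis (1983). They, and independently Oettli (1981), singled out the *quasiconvex* maps, for which inverse images of convex sets are convex. Their Proposition 3.8 states that such a map and a quasiconvex objective give a quasiconvex $f^*$. The conclusion extends to every $N$ by induction.

Two questions arise. Which constraints define quasiconvex maps? And does quasiconvexity make $P_N(e)$ solvable, as convexity would? The second question is not settled by the quasiconvexity of $f^*$. The feasible set of $P_N(e)$ is in general nonconvex, its Lagrangian relaxation has a gap, and nesting one quasiconvex minimization per stage takes time exponential in $N$.

The general guarantees known to us for nonconvex multistage programs of fixed dimension grow like a power of $1/\varepsilon$; see Bienstock and Muñoz (2018) and Zhang and Sun (2022). The former also observe that a bound polynomial in $\log(1/\varepsilon)$ is impossible in general unless P = NP. Efficient methods exist for special structures. These include convex programs, fractional programs that can be made convex (Charnes and Cooper (1962)), and box-constrained quadratic programs on trees (Del Pia and Khajavirad (2026)). The closest precedent for our class is the theory of connected row-convex constraints (Deville, Barette and Van Hentenryck (1999)), a discrete counterpart of the case $d=1$. There the reachable sets are intervals and can be carried from stage to stage. For $d\ge2$ they are arbitrary convex sets.

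We obtain the following answers.

* Let the maps be quasiconvex, with convex values and compact graphs. For each fixed $d$, feasibility can be decided to accuracy $\varepsilon$ in time polynomial in $N$ and $\log(1/\varepsilon)$, given a one-stage test. For all $d$, polynomially many one-stage problems with nonlinear prices suffice (Theorem 4.1). Quasiconvex objectives are handled by bisection (Corollary 4.3).
* Let a map be given by one polynomial inequality that is nondegenerate in the sense of Section 5. It is quasiconvex exactly when the Hessian of the constraint is positive semidefinite on a certain subspace of codimension two (Theorem 5.1).
* If such a map is not quasiconvex, then adding it to convex quadratic stages makes the problem NP-hard (Theorem 6.1). Thus, unless P = NP, quasiconvexity is the exact condition for tractability among these maps.

We now specify the computational problem. The norm $\|\cdot\|$ is the maximum norm, $N\ge2$ and $0<\varepsilon\le1$. Let $G_t\subset Q\times Q$ be the graph of $R_t$. Initial conditions and bounds on the $f_t$ can be absorbed into these graphs. A sequence $x_0,\dots,x_N\in Q$ is a *trajectory* if $(x_{t-1},x_t)\in G_t$ for all $t$. It is an *$\varepsilon$-trajectory* if each $(x_{t-1},x_t)$ is within distance $\varepsilon$ of $G_t$. To *solve* $G_1,\dots,G_N$ *to accuracy* $\varepsilon$ is to produce an $\varepsilon$-trajectory or to assert correctly that no trajectory exists.

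## 2. Basic notions

A *stage* is a compact set $G\subset Q\times Q$. It is identified with the map $R(x)=\{y\mid (x,y)\in G\}$, whose values may be empty. Write

$$R(A)=\bigcup_{x\in A}R(x),\qquad R^{-1}(B)=\{x\mid R(x)\cap B\ne\emptyset\}.$$

The map $R$ is *quasiconvex* if $R^{-1}(B)$ is convex for every convex $B$. We call the stage *admissible* if $R$ is quasiconvex and has convex values. This property is symmetric in $x$ and $y$.

**Proposition 2.1.** A stage is admissible if and only if $R(A)$ and $R^{-1}(B)$ are convex for all convex $A$ and $B$.

*Proof.* Sufficiency is clear. Let $G$ be admissible, and let $(x,y),(x',y')\in G$ with $x,x'\in A$. Put $I=[x,x']$, $J=[y,y']$ and $K=G\cap(I\times J)$.

The convex set $R^{-1}(J)$ contains $I$. Hence the compact set $K$ projects onto $I$ with convex fibers, and so $K$ is connected. Its projection to $J$ is connected and contains both ends of $J$. Therefore $J\subset R(A)$. ∎

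For $\eta\ge0$, let $G^\eta$ be the set of points of $Q\times Q$ within distance $\eta$ of $G$.

**Proposition 2.2.** Compositions of admissible stages are admissible. If $G$ is admissible, so is $G^\eta\cap(A\times B)$ for all closed convex $A$ and $B$.

*Proof.* The criterion of Proposition 2.1 is preserved by composition and by restriction to $A\times B$. The stage $G^\eta$ is obtained by composing $G$ on both sides with the convex stage $\{\|x-y\|\le\eta\}$. ∎

**Example 2.3.** The following subsets of $Q\times Q$ are admissible.

(i) Compact convex sets.

(ii) Sets $\{(x,z/s)\mid (x,z,s)\in C\}$, where $C$ is compact and convex and $s>0$ on $C$. These arise when the state is a vector of proportions.

(iii) Sets $\{\beta(y)\le\alpha(x)\}$, where $\alpha$ is continuous and quasiconcave and $\beta$ is continuous and quasiconvex. Images and inverse images are then unions of nested convex sets. This allows production with increasing returns to scale.

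(iv) For $d=1$, the set $([0,1]\times\{0\})\cup(\{1\}\times[0,1])$. No separate changes of the variables $x$ and $y$ make it convex. Its convex hull contains the infeasible pair $(\frac12,\frac12)$, so linear prices cannot in general detect infeasibility.

## 3. Duality for multistage programs

A *plan* is a choice of pairs $(x_{t-1},y_t)\in G_t$, $t=1,\dots,N$. Its *gap* is $\max_{1\le t<N}\|x_t-y_t\|$. A plan with gap at most $\delta$ gives the $\delta$-trajectory $x_0,\dots,x_{N-1},y_N$.

Put $n=d+1$. We identify $\theta=(a,b)\in E^n$ with the affine function $\theta(x)=a^Tx+b$.

**Lemma 3.1.** Let $0<\delta\le1$. Let $F,W\subset Q$ be compact convex sets, possibly empty, with $(F+\delta Q)\cap W=\emptyset$. Then some $\theta\in[-1,1]^n$ satisfies $\theta<-\delta/4$ on $F$ and $\theta>\delta/4$ on $W$.

*Proof.* If one of the sets is empty, take a constant $\pm1$. Otherwise, strict separation gives $a$ with $\|a\|_1=1$ and $\max_Fa^Tx+\delta<\min_Wa^Tx$. Let $m\in[-1,1]$ be the average of this maximum and this minimum, and take $\theta(x)=(a^Tx-m)/2$. ∎

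A *certificate of margin* $\gamma\in(0,1)$ is a list $\theta_1,\dots,\theta_{N-1}\in[-1,1]^n$ such that, with $\theta_0\equiv-1$ and $\theta_N\equiv1$,

$$(x,y)\in G_t,\ \ \theta_{t-1}(x)\le\gamma\quad\Longrightarrow\quad\theta_t(y)<-\gamma\qquad(t=1,\dots,N).\tag{1}$$

The next result is a multistage form of the quasiconvex duality of Luenberger (1968) and Oettli (1981). However complicated the reachable sets are, one hyperplane per stage proves infeasibility.

**Theorem 3.2.** Let $G_1,\dots,G_N$ be admissible and $0<\delta\le1$. If no plan has gap at most $\delta$, there is a certificate of margin $\delta/4$. Consequently, there is no trajectory if and only if there is a certificate of some positive margin.

*Proof.* Put $F_1=R_1(Q)$ and $F_{t+1}=R_{t+1}(F_t+\delta Q)$. These sets are compact and convex, and $F_N=\emptyset$ by assumption.

With $\gamma=\delta/4$, we construct the $\theta_t$ backwards so that $\theta_t<-\gamma$ on $F_t$. For $t=N$ this is vacuous. Given $\theta_t$ with $t\ge2$, the set

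$$W=R_t^{-1}(\{\theta_t\ge-\gamma\})$$

is compact and convex. It misses $F_{t-1}+\delta Q$, since $R_t$ maps that set into $F_t$. Lemma 3.1 gives $\theta_{t-1}$ with $\theta_{t-1}<-\gamma$ on $F_{t-1}$ and $\theta_{t-1}>\gamma$ on $W$. The latter inequality is (1) for the index $t$. For $t=1$, (1) holds because $\theta_1<-\gamma$ on $F_1$.

If there is no trajectory, compactness shows that the hypothesis holds for some $\delta>0$. Conversely, (1) applied along a trajectory would give $1=\theta_N(x_N)<-\gamma$. ∎

The conditions (1) are disjunctions, so the dual problem is nonconvex as well. The method of the next section does not search for a certificate directly.

## 4. Global solution of multistage programs

We use two kinds of one-stage subproblem.

* A *test* asks whether $G_t$ meets $A\times B$, for given polytopes $A$ and $B$.
* A *priced problem* asks for a maximizer of $\varphi(x)+\psi(y)$ over $G_t$, or for a report that $G_t$ is empty. Here $\varphi$ and $\psi$ are upper semicontinuous and take finitely many values, with $-\infty$ allowed.

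**Theorem 4.1.** Let $G_1,\dots,G_N$ be admissible, and put $L=\log(2Nd/\varepsilon)$. There is a deterministic method that solves them to accuracy $\varepsilon$ and has the following properties.

(a) For every $d$, it consults the stages only through $O(N^4d^2L^2)$ priced problems.

(b) For every fixed $d$, it can be carried out with a number of bit operations, and of tests on rational polytopes, that is polynomial in $N$ and $L$.

In particular, it runs in polynomial time when $d$ is fixed and the stages are given by rational polynomial inequalities of bounded degree.

The main step is a decision procedure. It keeps a weight on every hyperplane at every stage, and prices a state by the weight of the hyperplanes that have the state on their positive side. The update and its analysis are those of the multiplicative weights method; see Littlestone and Warmuth (1994) and Arora, Hazan and Kale (2012), and compare Clarkson (1995).

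**Proposition 4.2.** Let $G_1,\dots,G_N$ be admissible and $0<\delta\le1$. Let $T$ be an integer greater than $8N^2n\ln(16n/\delta)$. After at most $NT$ priced problems, one can assert correctly either that there is no trajectory or that there is a plan with gap at most $\delta$.

*Proof.* Put $\gamma=\delta/4$, $\beta=1/(4N)$ and $\Theta=[-2,2]^n$. For $t=1,\dots,N-1$, keep a weight function $w_t$ on $\Theta$, initially equal to 1. Perform the following round $T$ times.

*Step 1.* Let $\mu_t$ be the probability measure on $\Theta$ with density proportional to $w_t$. Choose a finitely supported probability measure $\nu_t$ with

$$|\nu_t(H)-\mu_t(H)|\le\frac1{8N}\quad\text{for every open or closed halfspace }H\subset E^n.\tag{2}$$

A construction is given in the proof of Theorem 4.1(b). Define the prices

$$p_t^-(x)=\nu_t\{\theta\mid\theta(x)>0\},\qquad p_t^+(x)=\nu_t\{\theta\mid\theta(x)\ge0\},$$

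and put $p_0^-\equiv0$ and $p_N^+\equiv1$.

*Step 2.* For each $t$, find $(x_{t-1},y_t)\in G_t$ maximizing $p_t^+(y)-p^-_{t-1}(x)$. If some $G_t$ is empty, or if the $N$ maxima have sum less than 1, stop and assert that there is no trajectory.

*Step 3.* Round $x_t,y_t$ to points $\tilde x_t,\tilde y_t$ within distance $\gamma/(8d)$. Multiply $w_t$ by $1+\beta r_t$, where

$$r_t(\theta)=\mathbf 1[\theta(\tilde x_t)>\gamma/4]-\mathbf 1[\theta(\tilde y_t)\ge-\gamma/4].$$

If all $T$ rounds are completed, assert that a plan with gap at most $\delta$ exists.

The assertion in Step 2 is correct, because along a trajectory the objectives have sum

$$1+\sum_{t=1}^{N-1}\big(p_t^+(x_t)-p_t^-(x_t)\big)\ge1 .$$

Suppose now that all rounds are completed. Let $\Phi=\sum_{t=1}^{N-1}\ln\bar w_t$, where $\bar w_t$ is the mean of $w_t$ over $\Theta$. Initially $\Phi=0$.

We first bound $\Phi$ from above. For $\theta\in\Theta$, rounding changes $\theta(x)$ by at most $\gamma/4$. Hence

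$$r_t(\theta)\le\mathbf 1[\theta(x_t)>0]-\mathbf 1[\theta(y_t)\ge0].$$

Since Step 2 did not stop, $\sum_{t=1}^{N-1}\big(p_t^-(x_t)-p_t^+(y_t)\big)\le0$. Together with (2), this gives $\sum_t\int r_t\,d\mu_t\le1/4$. A round therefore increases $\Phi$ by

$$\sum_t\ln\Big(1+\beta\int r_t\,d\mu_t\Big)\le\beta/4 .$$

At the end, then,

$$\Phi\le T\beta/4.\tag{3}$$

Assume that the final assertion is false. Theorem 3.2 gives a certificate $\theta_t^*$ of margin $\gamma$. Let $\Theta_t\subset\Theta$ be the cube of radius $\gamma/(2n)$ about $\theta_t^*$. It occupies the fraction $(\delta/16n)^n$ of $\Theta$. For $\theta\in\Theta_t$ we have $|\theta-\theta_t^*|\le\gamma/2$ on $Q$, and therefore

$$r_t(\theta)\ge r_t^*:=\mathbf 1[\theta_t^*(x_t)>\gamma]-\mathbf 1[\theta_t^*(y_t)\ge-\gamma].$$

Condition (1) says that

$$\mathbf 1[\theta_t^*(y_t)\ge-\gamma]\le\mathbf 1[\theta_{t-1}^*(x_{t-1})>\gamma].$$

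The left side is 1 for $t=N$, and the right side is 0 for $t=1$. Summing over $t$ shows that $\sum_{t=1}^{N-1}r_t^*\ge1$ in every round. Since $\ln(1+\beta r)\ge\beta r-\beta^2$ for $|r|\le1$, at the end

$$\Phi\ge T(\beta-N\beta^2)-Nn\ln(16n/\delta)=\tfrac34T\beta-Nn\ln(16n/\delta).$$

With (3), this gives $T\le8N^2n\ln(16n/\delta)$, a contradiction. ∎

*Proof of Theorem 4.1.* We may assume that $\varepsilon$ is a power of $1/2$. Put

$$h=(N+1)d\log_2(2/\varepsilon),\qquad\delta=\frac{\varepsilon}{2(h+1)}.$$

For boxes $B_0,\dots,B_N\subset Q$ and $\eta\ge0$, let $\Pi(\eta,B)$ be the program with stages $G_t^\eta\cap(B_{t-1}\times B_t)$. These stages are admissible by Proposition 2.2. If $\Pi(\eta,B)$ has a plan with gap at most $\delta$, then $\Pi(\eta+\delta,B)$ has a trajectory.

Apply Proposition 4.2 to the original stages, and stop if it reports infeasibility. Otherwise $\Pi(\eta,B)$ has a trajectory for $\eta=\delta$ and all $B_t=Q$.

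We keep this property while halving the boxes. Split one box in one coordinate, obtaining two lists $B'$ and $B''$, and apply Proposition 4.2 to $\Pi(\eta,B')$. If it reports infeasibility, then $\Pi(\eta,B'')$ has a trajectory. If it does not, then $\Pi(\eta+\delta,B')$ has one.

After $h$ splits, all sides have length $\varepsilon$, and $\eta\le\varepsilon/2$. The centers of the boxes then form an $\varepsilon$-trajectory.

(a) A priced problem for $G_t^\eta\cap(B_{t-1}\times B_t)$ reduces to one for $G_t$. Replace $\varphi(x)$ by

$$\max\{\varphi(x')\mid x'\in B_{t-1},\ \|x'-x\|\le\eta\},$$

and treat $\psi$ likewise. We may take $T=O(N^2dL)$, so the total number of priced problems is $(h+1)NT=O(N^4d^2L^2)$.

(b) We use the standard fact that, in fixed dimension, an arrangement of rational hyperplanes has polynomially many faces, which can be listed and triangulated in polynomial time (Edelsbrunner (1987)). Take the rounded points to be dyadic, with $O(L)$ bits.

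Each $w_t$ is constant on the cells of an arrangement of at most $2T$ hyperplanes with $O(L)$-bit coefficients. Triangulate these cells. The $\mu_t$-measures of the simplices are rational numbers computable in polynomial time.

In the standard simplex, the uniform distribution on the points of the grid $k^{-1}\mathbb Z^n$ approximates normalized volume within $O(1/k)$ on all halfspaces. This holds because the boundary of a convex subset of the unit cube meets $O(k^{n-1})$ grid cubes. Take $k$ to be a large enough multiple of $N$. Map this point set affinely into each simplex, and give the image the $\mu_t$-measure of that simplex. The result is a rational measure $\nu_t$ satisfying (2). The construction is valid for every $d$, and has polynomial size for fixed $d$.

The prices $p_t^\pm$ are constant on the relatively open faces of the arrangement in $Q$ defined by the support of $\nu_t$. On passing to the closure of a face, $p_t^+$ can only increase and $p_t^-$ can only decrease. So Step 2 can be done by testing the closures of all pairs of faces and taking the best pair that succeeds. A rounded maximizer is then found by bisection, with $O(L)$ further tests.

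Finally, $G_t^\eta\cap(B_{t-1}\times B_t)$ meets $A\times A'$ exactly when $G_t$ meets

$$\big((A\cap B_{t-1})+\eta Q\big)\times\big((A'\cap B_t)+\eta Q\big).$$

Thus all tests can be made on the original stages, which proves (b).

For a fixed number of variables and bounded degree, solvability of a rational system of polynomial inequalities is decidable in polynomial time (Renegar (1992)). This gives the last statement. ∎

The specialization to $P_N(e)$ is as follows.

**Corollary 4.3.** Consider $P_N(e)$ with admissible stages and lower semicontinuous quasiconvex functions $f_t:Q\to[0,1]$. Let $G_t(c)$ be $G_t$ with the added constraint $f_t(y)\le c$, and also $x=e$ when $t=1$. Then $O(\log(2/\varepsilon))$ applications of Theorem 4.1 to these stages either show that $f^*(e)=+\infty$, or give a number $c\le f^*(e)+\varepsilon$ and an $\varepsilon$-trajectory of $G_1(c),\dots,G_N(c)$.

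*Proof.* The stages $G_t(c)$ are admissible. Try $c=1$, and then bisect on $c$. Every report of infeasibility proves that $f^*(e)>c$. ∎

Priced problems are powerful, but Theorem 4.1(a) is not a consequence of their power alone.

**Example 4.4.** Let $d=1$ and $N=2$. Fix $m=\lfloor2/(3\varepsilon)\rfloor$ points of $Q$ spaced $3\varepsilon$ apart, where $\varepsilon$ is small. For subsets $S,S'$ of these points, put $G_1=\{0\}\times S$ and $G_2=S'\times\{0\}$. A priced problem has at most $m+1$ possible answers.

On each of the $2^m$ instances in which $S'$ is the complement of $S$, a deterministic method must report infeasibility. No two of these instances can produce the same sequence of answers. If they did, both mixed instances would produce it too, and one of those has a trajectory. So for general stages at least $m/\log_2(m+1)$ priced problems are needed.

When $d$ is not fixed and only tests are available, there is still a quasipolynomial bound. It uses recursion on the middle stage, as in Savitch (1970). A bound of similar form was obtained for stochastic games of bounded treewidth by Chatterjee, Meggendorfer, Saona and Svoboda (2023).

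**Proposition 4.5.** Assume exact real arithmetic, and assume that a successful test returns a point of $G_t\cap(A\times B)$. Then admissible stages can be solved to accuracy $\varepsilon$ in

$$\big(Cd^2\log(2d/\varepsilon)\big)^{\lceil\log_2N\rceil}$$

steps, where $C$ is an absolute constant. Each step is a test, an ellipsoid update, or a linear program of dimensions polynomial in $d$ and $\log(1/\varepsilon)$.

*Proof.* We define a procedure for a run of consecutive stages and polytopes $A,B$. It either returns a plan with gap at most $\varepsilon$ that starts in $A$ and ends in $B$, or asserts that no trajectory does so. For one stage, this is a test.

For more stages, split the run in half. Start the central-cut ellipsoid method in $E^n$ from the ball circumscribed about $[-2,2]^n$. At the current center $\theta$, make two calls: for the first half from $A$ to $Q\cap\{\theta\ge0\}$, and for the second half from $Q\cap\{\theta\le0\}$ to $B$.

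* If both calls fail, there is no trajectory.
* If the first returns a plan ending at $y$, store it and cut by $\{\theta'\mid\theta'(y)\le\theta(y)\}$.
* Otherwise the second returns a plan starting at $x$. Store it and cut by $\{\theta'\mid\theta'(x)\ge\theta(x)\}$.

Let $F$ and $W$ be the convex hulls of the stored points $y$ and $x$. No $\theta'$ that is negative on $F$ and positive on $W$ is ever cut off. If $(F+\varepsilon Q)\cap W=\emptyset$, Lemma 3.1 gives a cube of such $\theta'$ with radius $\varepsilon/(4n)$. Each cut reduces the volume by a factor of at most $e^{-1/(2n+2)}$ (Grötschel, Lovász and Schrijver (1988)). Hence after $K=O(d^2\log(2d/\varepsilon))$ cuts, a linear program finds $\bar y\in F$ and $\bar x\in W$ with $\|\bar x-\bar y\|\le\varepsilon$.

We extend $\bar y$ backwards. Let $(x^s_{t-1},y^s_t)$ be the pairs of the stored plans for the first half, and suppose that $\bar y_t\in\operatorname{conv}\{y_t^s\}$. The convex set $R_t(\operatorname{conv}\{x_{t-1}^s\})$ contains $\bar y_t$. So one test gives a predecessor $\bar x_{t-1}=\sum_s\lambda_sx^s_{t-1}$, and a linear program gives the convex weights $\lambda_s$. Put $\bar y_{t-1}=\sum_s\lambda_sy_{t-1}^s$, which is within $\varepsilon$ of $\bar x_{t-1}$, and continue. The process ends in $A$. Extend $\bar x$ forwards in the same way.

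For a run of length $\ell$, the procedure makes at most $2K$ recursive calls and $O(K+\ell)$ other steps. This gives the stated bound. ∎

## 5. Second-order characterization of quasiconvex maps

Let $d\ge2$, and let $g(x,y)$ be a polynomial on $E^d\times E^d$ with rational coefficients. Put

$$G=\{g\le0\},\qquad\Gamma=\{g=0\},\qquad R(x)=\{y\mid g(x,y)\le0\}.$$

At $\zeta\in\Gamma$, write $p=\nabla_xg$, $q=\nabla_yg$, $H=\nabla^2g$ and

$$T_\zeta=\{(u,v)\mid p^Tu=0,\ q^Tv=0\}.$$

We call $g$ *nondegenerate* if the following conditions hold.

**(N1)** $G$ is nonempty, connected and contained in the interior of $Q\times Q$, and $\nabla g\ne0$ on $\Gamma$.

**(N2)** The points of $\Gamma$ where $p=0$ or $q=0$ form a set of dimension at most $2d-3$.

**(N3)** The points of $\Gamma$ where $u^T(\nabla^2_{xy}g)v=0$ for all $(u,v)\in T_\zeta$ are nowhere dense in $\Gamma$.

Condition (N2) asks for codimension two where counting equations suggests codimension $d$. Condition (N3) excludes separable constraints $\beta(y)\le\alpha(x)$, through which only one number passes. For the dimension theory of semialgebraic sets, see Bochnak, Coste and Roy (1998).

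**Theorem 5.1.** For nondegenerate $g$, the following are equivalent.

(a) $R$ is quasiconvex.

(b) At every $\zeta\in\Gamma$ with $p\ne0$ and $q\ne0$, the Hessian $H$ is positive semidefinite on $T_\zeta$.

(c) $G$ is admissible.

Convexity of $G$ would require semidefiniteness on the whole tangent hyperplane $\{p^Tu+q^Tv=0\}$. Quasiconvexity of the map gives up exactly one direction.

We first describe $g$ near a point where (b) fails.

**Lemma 5.2.** Suppose that $g$ is nondegenerate and (b) fails. Then there are a point $(x^0,y^0)\in\Gamma$, vectors $\bar u,\bar v,\bar a,\bar b$ and numbers $\kappa_1,\kappa_2>0$, all algebraic, and a constant $C$, with the following property. The affine maps

$$X(u,w)=x^0+\sigma u\bar u+\sigma^2w\bar a,\qquad Y(v,w')=y^0+\sigma v\bar v+\sigma^2w'\bar b$$

from $E^2$ to $E^d$ are injective, and

$$\Big|\sigma^{-2}g\big(X(u,w),Y(v,w')\big)-\big[w-w'+(u-v)^2-\kappa_1u^2-\kappa_2v^2\big]\Big|\le C\sigma M^3\tag{4}$$

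whenever $M\ge1$, $0<\sigma\le1/M$ and $|u|,|v|,|w|,|w'|\le M$.

*Proof.* Condition (b) fails on an open subset of $\Gamma$. By (N3), this subset contains a point $\zeta$ at which the mixed form does not vanish on $T_\zeta$. So there is $(\bar u,\bar v)\in T_\zeta$ on which $H$ is negative and the mixed form is nonzero.

The value of the quadratic form $\frac12H$ at $(u\bar u,v\bar v)$ can be written as $\alpha_1u^2-2\alpha_0uv+\alpha_2v^2$. This form is not positive semidefinite. After changing the sign of $\bar v$ if necessary, we have $\alpha_0>0$.

Replace $\bar u$ by $\lambda\bar u$ and $\bar v$ by $\bar v/(\lambda\alpha_0)$. The cross term becomes $-2uv$. We can choose $\lambda>0$ so that both diagonal coefficients are less than 1. Take $\lambda$ large if $\alpha_1\le0$, and small if $\alpha_2\le0$. In the remaining case $0<\alpha_1\alpha_2<\alpha_0^2$, and we make the two coefficients equal. Call them $1-\kappa_1$ and $1-\kappa_2$.

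Choose $\bar a,\bar b$ with $p^T\bar a=1$ and $q^T\bar b=-1$. Then $X$ and $Y$ are injective, and (4) is Taylor's formula. All the conditions imposed on the data are semialgebraic over the rationals, so the data can be chosen algebraic. ∎

*Proof of Theorem 5.1.* The implication (c)⇒(a) holds by definition.

(a)⇒(b). Suppose that (b) fails. In Lemma 5.2, take $w=\kappa_2+\kappa_1/2$ and $w'=0$, and let $J$ be the segment $\{Y(v,0)\mid|v|\le1\}$. The bracket in (4) equals $-\kappa_1/2$ when $u=v=\pm1$. It is at least $\kappa_1/2$ when $u=0$ and $|v|\le1$. So for small $\sigma$, the set $R^{-1}(J)$ contains $X(\pm1,w)$ but not their midpoint.

(b)⇒(c). The argument is modeled on the proof that local conditions imply global ones in complex convexity; see Behnke and Peschl (1935) and Andersson, Passare and Sigurdsson (2004). Products of two real lines take the place of complex lines.

*Step 1: exceptional slices.* Let $D$ be the determinant of $H$ bordered by the two vectors $(p,0)$ and $(0,q)$. It is nonzero exactly when $p,q\ne0$ and $H$ is nonsingular on $T_\zeta$.

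Each component of $\Gamma$ is a compact analytic hypersurface. Near its farthest point from the origin, $H$ is definite on the tangent hyperplane. By (N2), $D$ is therefore not identically zero on the component. Hence $Z=\Gamma\cap\{D=0\}$ has dimension at most $2d-2$. By (b), $H$ is positive definite on $T_\zeta$ for every $\zeta\in\Gamma\setminus Z$.

A *slice* is a product $\ell\times\ell'$ of two lines in $E^d$, with directions $u$ and $v$. Slices form a family of dimension $4d-4$. Call a slice *special* if it contains a point of $Z$ at which $p^Tu=0$ or $q^Tv=0$. Call it *singular* if it contains a point of $Z$ at which both equations hold.

We count triples consisting of a point of $Z$ and two directions. Points with $p,q\ne0$ contribute dimension at most $(2d-2)+(d-2)+(d-1)=4d-5$ to the special slices, and one less to the singular slices. By (N2), the other points contribute at most $(2d-3)+2(d-1)=4d-5$ to the special slices. They too contribute one less to the singular slices, because $p$ and $q$ never vanish together. So special slices have codimension at least one, and singular slices have codimension at least two.

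*Step 2: connectedness.* The set $\Omega=\{g<0\}$ is open, connected and dense in $G$. Two points $(x,y),(x',y')\in\Omega$ with $x\ne x'$ and $y\ne y'$ determine a slice, on which $g$ becomes

$$f(s,t)=g\big(x+s(x'-x),\,y+t(y'-y)\big).$$

Let $U\subset\Omega\times\Omega$ consist of the pairs for which this slice is defined and is not singular. Its complement is semialgebraic of codimension at least two, since $d\ge2$. Thus $U$ is connected and dense.

For a pair in $U$, the Hessian of $f$ is positive definite at every critical point where $f=0$. Such a point is isolated in $\{f\le0\}$. Every other component of $\{f\le0\}$ is a compact surface with boundary, and $f<0$ on its interior.

Consider the pairs in $U$ for which $(0,0)$ and $(1,1)$ lie in one component of $\{f\le0\}$. They form an open subset of $U$, because a joining path can be chosen in $\{f<0\}$ and survives small perturbations. The remaining pairs also form an open subset. Indeed, two disjoint open sets that cover $\{f\le0\}$ and separate the two points continue to do so for nearby pairs, by compactness of $G$. The first subset contains pairs of nearby points, so it is all of $U$.

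*Step 3: sections.* Take a pair in $U$ whose slice is not special. Let $K$ be the component of $\{f\le0\}$ containing $(0,0)$ and $(1,1)$.

At a point of $\partial K$ with $f_s=0$, we have $f_{ss}>0$ and $f_t\ne0$. Such a point is a strict local minimum or maximum of $t$ on $K$. Hence, as $c$ increases, components of $K\cap\{t\le c\}$ can be born but never merge. Since $K$ is connected, $t$ has one local minimum on $K$, and likewise one local maximum. It follows that $\partial K$ is a single closed curve on which $t$ has two critical points. So the horizontal sections of $K$ are segments. By symmetry, so are the vertical sections.

Let $0<s<1$. We claim that the vertical section at $s$, which is nonempty, meets $[0,1]$. Take a path in $K$ from $(0,0)$ to $(1,1)$. If the section lay above height 1, the path would pass through a point $(s_0,1)$ with $s_0<s$ before first reaching the section. Since $(1,1)\in K$, we would get $(s,1)\in K$, a contradiction. The case of a section below height 0 is symmetric. The same argument applies with $s$ and $t$ exchanged.

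Thus each point of $[x,x']$ is related by $G$ to a point of $[y,y']$, and conversely. We have shown this for a dense set of pairs in $G\times G$, and by compactness it holds for all pairs. It follows that $R$ and $R^{-1}$ preserve convexity, which is (c). ∎

**Example 5.3.** Let $d\ge3$, let $|\cdot|$ be the Euclidean norm, and put

$$g(x,y)=1+(3/4)^{11}-(1-|x|^2)^{11}-(1-|y|^2)^{11}+\lambda x^Ty .$$

For $\lambda=0$, condition (N1) holds, and $H$ is positive definite on $T_\zeta$ at every point of $\Gamma$. The set $G$ contains $(x,0)$ and $(0,y)$ when $|x|=|y|=\frac12$. It omits their midpoint, because $(15/16)^{11}<\frac12$.

Condition (N1), definiteness and nonconvexity all persist for small rational $\lambda\ne0$. The equation $p=0$ then determines $y$ from $x$, and $q=0$ determines $x$ from $y$, which gives (N2). The mixed form is $\lambda u^Tv$, which gives (N3). So $g$ is nondegenerate and defines a quasiconvex map with a nonconvex graph.

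## 6. Necessity of quasiconvexity

Fix a nondegenerate $g$. In the problem $\mathrm{MP}(g)$, the input is a rational $\varepsilon$, written in binary, and a list of stages. Each stage is either $G$ or a subset of $Q\times Q$ given by rational linear and convex quadratic inequalities. The task is to solve the stages to accuracy $\varepsilon$.

**Theorem 6.1.** Let $g$ be nondegenerate. If $R$ is quasiconvex, then $\mathrm{MP}(g)$ is solvable in polynomial time. If $R$ is not quasiconvex, then $\mathrm{MP}(g)$ is NP-hard.

*Proof.* The first statement follows from Theorems 5.1 and 4.1.

For the second, we reduce from the subset sum problem (Karp (1972)). We encode it by partial sums, as do Bienstock and Muñoz (2018). We are given positive integers $c_1,\dots,c_k$ with sum $A$ and an integer $0\le b\le A$. The question is whether some of the $c_i$ have sum $b$.

Since Theorem 5.1(b) fails, Lemma 5.2 applies. In (4), the stage $G$ carries a signal from $u$ to $v$ and an accumulated cost from $w$ to $w'$. It also refunds $\kappa_1u^2+\kappa_2v^2$. This refund lets the convex stages impose a concave penalty.

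*Constants.* Fix a rational $\kappa$ with $0<\kappa<\min\{1,\kappa_1/2,\kappa_2/2\}$. Put

$$M=\lceil\kappa_1+\kappa_2+3\rceil A^2,\qquad\tau=\frac{\kappa}{16k^3}.$$

Choose a rational $\sigma$ so small that the error in (4) is at most $\tau/4$, and that $X$ and $Y$ map $[-M,M]^2$ into the interior of $Q$.

Next replace $\kappa_1,\kappa_2$ and the coefficients of $X,Y$ by rational approximations, keeping the same names. Take them so accurate that the error in (4) is at most $\tau/2$, each $\kappa_i$ changes by less than $1/2$ and still exceeds $2\kappa$, and the maps remain injective with values in $Q$.

Finally, choose $\varepsilon$ so that $g$ changes by at most $\sigma^2\tau/2$ between points of $Q\times Q$ at distance at most $2\varepsilon$. The algebraic data are fixed, so all these numbers can be computed in time polynomial in $k$ and $\log A$.

*Stages.* For $i=1,\dots,k$, let $C_i$ be the set of pairs $\big(Y(v,w'),X(u,w)\big)$ for which $u,v,w,w'\in[-M,M]$ and

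$$0\le u-v\le c_i,\qquad w\ge w'+\kappa_1u^2+\kappa_2v^2+\kappa(u-v)(c_i-u+v).\tag{5}$$

In $C_1$, require also that $v=w'=0$. The quadratic function in (5) is convex, because $\kappa_1,\kappa_2>2\kappa$. Put

$$C_{k+1}=\{(Y(b,w'),0)\mid -M\le w'\le k\tau-\kappa_2b^2\}.$$

Since $X$ and $Y$ are injective rational affine maps, these stages have the permitted form. The instance is

$$C_1,\ G,\ C_2,\ G,\ \dots,\ C_k,\ G,\ C_{k+1}.$$

*A subset with sum $b$ gives a trajectory.* Let $u_i=v_i$ be the $i$-th partial sum of the subset. Put

$$w_i=\kappa_1u_i^2+(i-1)\tau,\qquad w_i'=-\kappa_2v_i^2+i\tau .$$

These numbers lie in $[-M,M]$. Enter the $i$-th copy of $G$ at $X(u_i,w_i)$ and leave it at $Y(v_i,w_i')$. The bracket in (4) equals $-\tau$, so this pair lies in $G$. The quadratic inequalities in (5) hold with equality, and the last stage is satisfied.

*An $\varepsilon$-trajectory gives a subset with sum $b$.* In each $C_i$, choose a pair within $\varepsilon$ of the corresponding pair of states. Call its parameters $(v_{i-1},w'_{i-1})$ and, for $i\le k$, $(u_i,w_i)$. Then $v_0=w_0'=0$ and $v_k=b$.

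The pair $\big(X(u_i,w_i),Y(v_i,w_i')\big)$ is within $2\varepsilon$ of $G$. Hence

$$w_i'\ge w_i+(u_i-v_i)^2-\kappa_1u_i^2-\kappa_2v_i^2-\tau .$$

Put $z_i=u_i-v_{i-1}\in[0,c_i]$. Add these inequalities to those in (5), and use $w_k'\le k\tau-\kappa_2b^2$. The terms in $\kappa_1$ and $\kappa_2$ cancel, leaving

$$\sum_{i=1}^k\big[(u_i-v_i)^2+\kappa z_i(c_i-z_i)\big]\le2k\tau .$$

So $|u_i-v_i|\le\sqrt{2k\tau}$, and each $z_i$ is within $4k\tau/\kappa$ of $0$ or of $c_i$. Since $b=\sum_iz_i+\sum_i(v_i-u_i)$, some subset sum differs from $b$ by at most

$$\frac{4k^2\tau}{\kappa}+k\sqrt{2k\tau}\le\frac14+\frac1{\sqrt8}<1 .$$

Both numbers are integers, so they are equal.

A method for $\mathrm{MP}(g)$ must therefore return an $\varepsilon$-trajectory exactly when the subset sum instance is solvable. ∎

## 7. Concluding remarks

Section 2 shows that quasiconvex maps with convex values and compact graphs form a class closed under inversion, composition and thickening. Section 3 gives the duality theorem on which the algorithms rest. Section 4 turns it into a method whose cost is polynomial in the number of digits of accuracy. Section 5 characterizes quasiconvex maps among those given by a nondegenerate polynomial inequality. Section 6 shows that every other map of that kind leads to an NP-hard problem. To our knowledge, Theorems 3.2, 4.1, 5.1 and 6.1 are new.

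The results have three limitations. First, solutions are feasible only to within $\varepsilon$, and the objective is a maximum of stage costs. A sum of costs is covered only when the stages remain admissible after the running cost is added to the state. Second, the converse is proved only under (N1)–(N3). Third, polynomial running time is proved only for fixed $d$. For growing $d$, the priced problems and the computation of the prices may be expensive, and Proposition 4.5 is only quasipolynomial. We do not know whether a number of tests polynomial in all of $N$, $d$ and $\log(1/\varepsilon)$ suffices.

## References

[1] Andersson, M., M. Passare and R. Sigurdsson (2004). *Complex Convexity and Analytic Functionals*, Birkhäuser, Basel.

[2] Arora, S., E. Hazan and S. Kale (2012). The multiplicative weights update method: a meta-algorithm and applications, *Theory of Computing*, 8, 121–164.

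[3] Behnke, H. and E. Peschl (1935). Zur Theorie der Funktionen mehrerer komplexer Veränderlichen. Konvexität in bezug auf analytische Ebenen im kleinen und großen, *Math. Ann.*, 111, 158–177.

[4] Bienstock, D. and G. Muñoz (2018). LP formulations for polynomial optimization problems, *SIAM J. Optim.*, 28, 1121–1150.

[5] Bochnak, J., M. Coste and M.-F. Roy (1998). *Real Algebraic Geometry*, Springer, Berlin.

[6] Charnes, A. and W. W. Cooper (1962). Programming with linear fractional functionals, *Naval Res. Logist. Quart.*, 9, 181–186.

[7] Chatterjee, K., T. Meggendorfer, R. Saona and J. Svoboda (2023). Faster algorithm for turn-based stochastic games with bounded treewidth, *Proc. ACM-SIAM Symposium on Discrete Algorithms*, 4590–4605.

[8] Clarkson, K. L. (1995). Las Vegas algorithms for linear and integer programming when the dimension is small, *J. ACM*, 42, 488–499.

[9] Del Pia, A. and A. Khajavirad (2026). Treewidth and the complexity of box-constrained quadratic programs, arXiv:2609.35595.

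[10] Deville, Y., O. Barette and P. Van Hentenryck (1999). Constraint satisfaction over connected row-convex constraints, *Artificial Intelligence*, 109, 243–271.

[11] Edelsbrunner, H. (1987). *Algorithms in Combinatorial Geometry*, Springer, Berlin.

[12] Fiacco, A. V. and J. Kyparisis (1983). Generalized convexity and concavity properties of the optimal value function in parametric nonlinear programming, Technical Paper T-472, Institute for Management Science and Engineering, The George Washington University.

[13] Grötschel, M., L. Lovász and A. Schrijver (1988). *Geometric Algorithms and Combinatorial Optimization*, Springer, Berlin.

[14] Karp, R. M. (1972). Reducibility among combinatorial problems. In *Complexity of Computer Computations*, Plenum, New York, pp. 85–103.

[15] Littlestone, N. and M. K. Warmuth (1994). The weighted majority algorithm, *Inform. and Comput.*, 108, 212–261.

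[16] Luenberger, D. G. (1968). Quasi-convex programming, *SIAM J. Appl. Math.*, 16, 1090–1095.

[17] Oettli, W. (1981). Optimality conditions involving generalized convex mappings. In *Generalized Concavity in Optimization and Economics* (S. Schaible and W. T. Ziemba, eds.), Academic Press, New York.

[18] Renegar, J. (1992). On the computational complexity and geometry of the first-order theory of the reals, Part I, *J. Symbolic Comput.*, 13, 255–299.

[19] Savitch, W. J. (1970). Relationships between nondeterministic and deterministic tape complexities, *J. Comput. System Sci.*, 4, 177–192.

[20] Zhang, S. and X. A. Sun (2022). Stochastic dual dynamic programming for multistage stochastic mixed-integer nonlinear optimization, *Math. Programming*, 196, 935–985.
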